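# Lower and upper bounds on the number of scenarios in multistage linear programs with normal right hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Dual Dynamic Programming (SDDP) method is usually applied to a Sample Average Approximation (SAA) problem with $N$ sample points per stage. Standard estimates call for $N$ of order $\varepsilon^{-2}$ to solve the true problem with accuracy $\varepsilon$. We determine how far this can be improved for linear programs with complete recourse in which only the right hand sides are random, and these are normal and stagewise independent. Let $T$ be the number of stages, $n$ the number of state variables, $d$ the dimension of the noise, and $L$ the Lipschitz constant of the value functions in the standardized noise. We show that the bias of the SAA optimal value is at most $\sqrt{2/\pi}\,(T-1)nL/N$. If the first stage feasible set is bounded, then with high probability the optimality gap of SAA first stage solutions has the same order, up to a logarithm. No growth or uniqueness condition is needed. Conversely, for $2\le n\le 2\min\{N,2^d\}$, every scenario tree with $N$ branches per node that is generated without reference to the problem's coefficients has worst case expected gap of order at least $TnLN^{-1-1/d}$, up to a power of $\log N$. In this range Monte Carlo sampling is therefore optimal, up to logarithms, once $d\ge\log_2N$. For fixed $d$ a stratified sample attains the exponent $1+1/d$.

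**Keywords:** Stochastic programming; Stochastic Dual Dynamic Programming; Sample Average Approximation; Scenario trees; Lower bounds

## 1. Introduction

This paper studies how many scenarios are needed to approximate the linear multistage problem

$$
\operatorname*{Min}_{x_1\in X_1}\ c_1^{\mathsf T}x_1+\mathbb E\Bigg[\min_{\substack{B_2x_1+A_2x_2=b_2\\ x_2\in X_2}}c_2^{\mathsf T}x_2+\mathbb E\bigg[\cdots+\mathbb E\Big[\min_{\substack{B_Tx_{T-1}+A_Tx_T=b_T\\ x_T\in X_T}}c_T^{\mathsf T}x_T\Big]\bigg]\Bigg].\tag{1.1}
$$

The sets $X_t$ are nonempty polyhedra, the data $c_t,A_t,B_t$ are deterministic, and

$$
b_t=\mu_t+\Gamma_t\xi_t,\qquad t=2,\dots,T,\tag{1.2}
$$

where $\xi_2,\dots,\xi_T$ are independent standard normal vectors in $\mathbb R^d$. Autoregressive right hand sides with normal errors take this form after the state is enlarged [17, Section 1].

We assume complete recourse and measure the problem by two numbers. The first, $n$, bounds the ranks of the matrices $B_t$, so it counts state variables. The second, $L$, bounds the standard deviation of $y^{\mathsf T}b_t$ over all dual feasible multipliers $y$. The numbers of variables and constraints are unrestricted.

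Shapiro [17] analyzed the procedure in which $N$ points are sampled at every stage and the resulting SAA problem is solved by the SDDP method of Pereira and Pinto [11]. The sampling step is justified there by the estimate $N=O(\varepsilon^{-2})$ of [16,18]. That order is correct for general stochastic programs. Since the cost of an SDDP iteration is proportional to $N$, we ask whether it is also correct for the model (1.2), and whether better chosen scenarios could reduce it. We obtain the following answers.

* The exponent 2 can be replaced by 1. The bias of the SAA optimal value is at most $\sqrt{2/\pi}\,(T-1)nL/N$, and the constant cannot be decreased. For bounded $X_1$, a sample size of order $TnL/\varepsilon$, up to a logarithm, gives an $\varepsilon$-optimal first stage solution with high probability (Theorem 3.1).
* Consider any rule, deterministic or random, that generates a tree with $N$ branches per node from the distribution of the noise alone. For $2\le n\le2\min\{N,2^d\}$ there is a problem on which its expected optimality gap is at least a constant times
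$$
\frac{TnL}{N^{1+1/d}\,\min\{d,\log_2(16N)\}^{3/2}}
$$
(Theorem 4.1). For $d\ge\log_2N$, quantization, moment matching and quasi-Monte Carlo can thus improve on the worst case of plain sampling only by logarithmic factors.
* For fixed $d$ the exponent $1+1/d$ is attained by a stratified sample. This sample is stagewise independent, so SDDP applies to it.

Rates faster than $N^{-1/2}$ are known under growth conditions on the objective (e.g., [18, Chapter 5]). For two-stage problems with random right hand side, Schultz [15] derived strong convexity from conditions on the density and the dual feasible set. The resulting constants depend on the modulus of growth, which can be zero in our setting. Without growth conditions, the bound of [3] for convex problems is of order $n/\varepsilon+1/\varepsilon^2$, up to logarithms. Quasi-Monte Carlo rates close to $N^{-1}$ for two-stage problems, under geometric and effective dimension conditions, are studied in [6]; for quantization see [12]. The multistage lower estimates in [13,16] concern Monte Carlo trees. We are not aware of an earlier $1/N$ bound that is uniform over the class (1.1)–(1.2), or of a matching lower bound for arbitrary trees.

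Several of our ideas have precedents. Fast rates are commonly derived from a bound on variance in terms of the optimality gap [1]. Delalande and Mérigot [4] obtained such a bound for the dual of the optimal transport problem from the Brascamp–Lieb inequality. Nonasymptotic chi-square behavior of the empirical optimality gap is studied in [2]. Hiding part of an integrand in cells missed by a quadrature rule is Bakhvalov's method (see [10]), and drawing one point per cell goes back to Haber [5]. We add an exponential inequality for Fenchel–Young gaps that passes through the dynamic programming equations without loss. We also give a construction in which the missed cells of all stages bias the same first stage decision.

Section 2 proves the basic inequality for two stages, and Section 3 carries it through the dynamic programming equations. The lower bounds are in Section 4, and Section 5 discusses the scope of the results.

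We write $[a]_+:=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard normal density and distribution function. The conjugate of a convex function $F$ is $F^*$, and the support function of a set $X$ is $\sigma_X$. The *Fenchel–Young gap* of $F$ is
$$
G_F(x,p):=F(x)+F^*(p)-p^{\mathsf T}x\ \ge0 .
$$
A $\delta$-minimizer is a feasible point whose value is within $\delta$ of the infimum.

## 2. Two-stage programs

Consider the problem
$$
\operatorname*{Min}_{x\in X}\ c^{\mathsf T}x+\mathcal Q(x),\qquad \mathcal Q(x):=\mathbb E\,[v(\mu+\Gamma\xi-Bx)],\tag{2.1}
$$
where $\xi$ is standard normal, $\operatorname{rank}B\le n$, and $v$ is the optimal value function of the second stage. With a view to the next section we let $v$ be any Lipschitz continuous convex function. Put $L:=\sup\{\|\Gamma^{\mathsf T}y\|:y\in\operatorname{dom}v^*\}$.

A sample average estimates $\mathcal Q(x)$ with an error of order $N^{-1/2}$. A wrong decision, however, can result only from the variation of this error with $x$. We will see that the error varies little in directions where $\mathcal Q$ has little curvature. The following definition expresses this in a form suited to induction over the stages.

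For a finite convex function $F$, points $x,x'$, and $p,p'\in\operatorname{dom}F^*$, write
$$
U_F:=G_F(x,p'),\qquad S_F:=G_F(x,p)+G_F(x',p)+G_F(x',p').
$$
For $\Lambda\ge0$ and $0<\nu<1/(3\Lambda)$ define $\nu_\Lambda$ by $1/\nu_\Lambda=1/\nu-3\Lambda$. The integer $n\ge 1$ is fixed throughout.

**Definition 2.1.** Let $\widetilde F$ be a random convex function with $\mathbb E\sup|\widetilde F-F|<\infty$, so that $\operatorname{dom}\widetilde F^*=\operatorname{dom}F^*$ w.p.1. We say that $\widetilde F$ is *$\Lambda$-close* to $F$ if, for all $x,x',p,p',\nu$ as above and all $\lambda\in[0,\nu]$,
$$
\mathbb E\,\widetilde F^*(p)\le F^*(p)+n\Lambda/2,\tag{2.2}
$$
$$
\log\mathbb E\exp\big\{\lambda U_{\widetilde F}+(\nu-\lambda)S_{\widetilde F}\big\}\le\lambda U_F+(\nu_\Lambda-\lambda)S_F+\frac n2\log\frac{\nu_\Lambda}{\nu}.\tag{2.3}
$$

The property persists when $\Lambda$ is increased. In terms of the errors $e_F:=\widetilde F-F$ and $e_F^\circ:=\widetilde F^*-F^*$, inequality (2.3) is equivalent to
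$$
\log\mathbb E\exp\Big\{\nu\big[e_F(x)+e_F^\circ(p')\big]+2(\nu-\lambda)\big[e_F(x')+e_F^\circ(p)\big]\Big\}\le(\nu_\Lambda-\nu)S_F+\frac n2\log\frac{\nu_\Lambda}{\nu}.\tag{2.4}
$$

**Proposition 2.1.** *Let $f_j(x,\xi)$, $j=1,\dots,N$, be Lipschitz continuous functions that depend on $x$ only through $Bx$, where $\operatorname{rank}B\le n$. Suppose that each $f_j$ is $\ell$-Lipschitz in $\xi$, and that $f_j(x,\xi)+\frac\kappa2\|\xi\|^2$ is convex in $(x,\xi)$, where $\ell>0$ and $\kappa\ge0$. Let $\xi^1,\dots,\xi^N$ be independent standard normal vectors. Then $\widetilde F:=\sum_jf_j(\cdot,\xi^j)$ is $\Lambda$-close to $F:=\mathbb E\widetilde F$, with $\Lambda=\sqrt{8/\pi}\,\ell+\kappa$.*

**Proof.** We join $F$ to $\widetilde F$ by revealing the sample along a Brownian motion.

*Smoothing.* Let $f_j^\eta$ be the convolution of $f_j$, in both arguments, with a smooth probability density supported in the ball of radius $\eta>0$. These functions satisfy the same assumptions, have bounded derivatives of every positive order, and are uniformly within $O(\eta)$ of $f_j$. For $s\in[0,1]$ and $\omega=(\omega_1,\dots,\omega_N)\in\mathbb R^{Nd}$ define
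$$
H(s,x,\omega):=\frac\eta2\|x\|^2+\sum_{j=1}^N\mathbb E\,f_j^\eta\big(x,\omega_j+\sqrt{1-s}\,\xi\big).
$$
For $s<1$ this function is smooth and $\mathcal LH=0$, where $\mathcal L:=\partial_s+\frac12\Delta_\omega$.

For a unit vector $a$ and $\sigma>0$, Gaussian integration by parts gives
$$
\partial_a^2\,\mathbb E f_j^\eta(x,\omega_j+\sigma\xi)=\sigma^{-1}\mathbb E\big[(a^{\mathsf T}\xi)\,\partial_af_j^\eta(x,\omega_j+\sigma\xi)\big]\le\sqrt{2/\pi}\,\ell/\sigma ,
$$
where the derivatives are in the second argument. The function $\bar H:=H+\frac\kappa2\|\omega\|^2$ is convex in $(x,\omega)$, and its Hessian in $\omega$ is block diagonal. Hence
$$
\bar H_{\omega\omega}\preceq\beta(s)I,\qquad\beta(s):=\ell\sqrt{\frac{2}{\pi(1-s)}}+\kappa,\qquad\int_0^1\beta(s)\,ds=\Lambda.\tag{2.5}
$$

*One gap.* Fix $x,p$ and let $g(s,\omega):=G_{H(s,\cdot,\omega)}(x,p)$. The function $H$ is continuous in $(s,\omega)$ uniformly in $x$, so $g$ is continuous up to $s=1$. We claim that for $s<1$,
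$$
\mathcal Lg\le n\beta/2,\qquad\|\nabla_\omega g\|^2\le2\beta g.\tag{2.6}
$$

Since $H_{xx}\succeq\eta I$, the minimizer $\bar x=\bar x(s,\omega)$ of $H(s,\cdot,\omega)-p^{\mathsf T}(\cdot)$ is unique and smooth. The minimal value has first derivatives $H_s$ and $H_\omega$, evaluated at $\bar x$. Its Hessian in $\omega$ is $H_{\omega\omega}-R$, where $R:=H_{\omega x}H_{xx}^{-1}H_{x\omega}$. Therefore $\mathcal Lg=\frac12\operatorname{tr}R$.

The columns of $H_{x\omega}$ lie in the range of $B^{\mathsf T}$, so $\operatorname{rank}R\le n$. Joint convexity of $\bar H$ gives, by the Schur complement, $0\preceq R\preceq\bar H_{\omega\omega}\preceq\beta I$. This proves the first inequality in (2.6).

Joint convexity also shows that the function
$$
\omega'\mapsto\bar H(s,x,\omega')-\bar H(s,\bar x,\omega)-p^{\mathsf T}(x-\bar x)-\bar H_\omega(s,\bar x,\omega)^{\mathsf T}(\omega'-\omega)
$$
is nonnegative. At $\omega'=\omega$ it has value $g$ and gradient $\nabla_\omega g$, and its Hessian is at most $\beta I$. Evaluating it at $\omega'=\omega-\nabla_\omega g/\beta$ gives the second inequality.

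*Four gaps.* Let $U,S$ denote $U_{H(s,\cdot,\omega)},S_{H(s,\cdot,\omega)}$, and let $g_1,g_2,g_3$ be the three terms of $S$ in the order written. By the definition of the gaps,
$$
U=g_1-g_2+g_3+(p-p')^{\mathsf T}(x-x').
$$
Define $\bar\nu(s)$ by $1/\bar\nu(s)=1/\nu-3\int_s^1\beta$. Then $\bar\nu(0)=\nu_\Lambda$, $\bar\nu(1)=\nu$, $\bar\nu\ge\lambda$, and $d\bar\nu/ds=-3\beta\bar\nu^2$. Put
$$
h:=\lambda U+(\bar\nu-\lambda)S+\tfrac n2\log\bar\nu .
$$
The first inequality in (2.6), applied to all four gaps, yields
$$
\mathcal Lh\le\tfrac12n\beta(3\bar\nu-2\lambda)-3\beta\bar\nu^2S-\tfrac32n\beta\bar\nu\le-3\beta\bar\nu^2S.
$$
Also $\nabla h=\bar\nu\nabla g_1+(\bar\nu-2\lambda)\nabla g_2+\bar\nu\nabla g_3$, and $|\bar\nu-2\lambda|\le\bar\nu$. The second inequality in (2.6) therefore yields $\|\nabla h\|^2\le6\beta\bar\nu^2S$. Thus $\mathcal Lh+\frac12\|\nabla h\|^2\le0$.

Let $W$ be a standard Brownian motion in $\mathbb R^{Nd}$. By Itô's formula, $\exp h(s,W_s)$ is a nonnegative local supermartingale on $[0,1)$. Fatou's lemma gives $\mathbb E\exp h(1,W_1)\le\exp h(0,0)$. This is (2.3) for the functions $H(1,\cdot,W_1)$ and $H(0,\cdot,0)$.

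Identify $W_1$ with the sample. These two functions are then uniformly within $O(\eta)$ of $\widetilde F+\frac\eta2\|\cdot\|^2$ and $F+\frac\eta2\|\cdot\|^2$. As $\eta\downarrow0$ they converge pointwise to $\widetilde F$ and $F$, and their conjugates converge pointwise to $\widetilde F^*$ and $F^*$. A second use of Fatou's lemma proves (2.3).

Finally, take $x'=x$, $p'=p$ and $\lambda=0$ in (2.4). Since $\mathbb Ee_F(x)=0$, Jensen's inequality gives
$$
3\nu\,\mathbb Ee_F^\circ(p)\le3(\nu_\Lambda-\nu)G_F(x,p)-\tfrac n2\log(1-3\nu\Lambda).
$$
Dividing by $3\nu$ and letting $\nu\downarrow0$ proves (2.2). $\square$

For a Monte Carlo sample in (2.1), take $f_j(x,\xi)=N^{-1}v(\mu+\Gamma\xi-Bx)$, with $\ell=L/N$ and $\kappa=0$. The sample average function is then $\Lambda$-close to $\mathcal Q$ with
$$
\Lambda=\sqrt{8/\pi}\;L/N.\tag{2.7}
$$
(If $L=0$, the two functions coincide.)

**Remark 1.** For $x'=x$ and $p'=p\in\partial F(x)$, inequality (2.3) says that $\mathbb E\exp\{aG_{\widetilde F}(x,p)\}\le(1-a\Lambda)^{-n/2}$ for $0<a<1/\Lambda$. The right hand side is the moment generating function of $\frac\Lambda2\chi^2_n$. This is a finite sample inequality of Wilks type (cf. [2]), and it involves no lower bound on curvature.

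We next pass from closeness to accuracy of solutions. For positive $M,D,\Lambda$ and $\alpha\in(0,1)$ define
$$
\varepsilon(\Lambda):=18\Lambda\Big[2n\log\Big(1+\frac{2MD}{n\Lambda}\Big)+n+\log\frac1\alpha\Big].\tag{2.8}
$$

**Proposition 2.2.** *Let $\widetilde F$ be $\Lambda$-close to $F$. Suppose that both functions are $M$-Lipschitz with respect to the seminorm $\|Bx\|$, where $\operatorname{rank}B\le n$, and that $BX$ has diameter at most $D$. Then the following holds with probability at least $1-\alpha$, simultaneously for all convex sets $C\subset X$, all vectors $c$ and all $\delta\ge0$. Every $\delta$-minimizer of $c^{\mathsf T}x+\widetilde F(x)$ over $C$ is a $(2\delta+\varepsilon(\Lambda))$-minimizer of $c^{\mathsf T}x+F(x)$ over $C$.*

**Proof.** Fix $x,x'$ and choose $p\in\partial F((x+x')/2)$ and $p'\in\partial F(x')$. Then
$$
S_F=J(x,x'):=F(x)+F(x')-2F\big((x+x')/2\big),\qquad e_F^\circ(p')\ge-e_F(x').
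$$
Let $Z(x,x'):=e_F(x)-e_F(x')-\frac12J(x,x')$. Take $\lambda=\nu=1/(9\Lambda)$, so that $\nu_\Lambda=3\nu/2$. Then (2.4) gives
$$
\mathbb E\exp\{Z(x,x')/(9\Lambda)\}\le(3/2)^{n/2}.
$$

For $\rho:=n\Lambda/M$, the set $X$ has a $\rho$-net in the seminorm $\|Bx\|$ with at most $(1+2D/\rho)^n$ points. Moving both arguments of $Z$ to the net changes $Z$ by at most $6M\rho=6n\Lambda$. By Markov's inequality and the union bound over pairs of net points, with probability at least $1-\alpha$,
$$
\sup_{x,x'\in X}Z(x,x')\le9\Lambda\Big[2n\log\Big(1+\frac{2D}\rho\Big)+\frac n2\log\frac32+\log\frac1\alpha\Big]+6n\Lambda\le\frac{\varepsilon(\Lambda)}2 .
$$

On this event let $x'$ be a $\delta$-minimizer of the perturbed objective. Put $f:=c^{\mathsf T}(\cdot)+F$ and $\underline f:=\inf_Cf$, which is finite because $e_F$ is bounded. For $x\in C$ we have $J(x,x')\le f(x)+f(x')-2\underline f$. Hence
$$
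f(x')-f(x)\le\delta+e_F(x)-e_F(x')\le\delta+\tfrac12\big[f(x)+f(x')-2\underline f\,\big]+\tfrac12\varepsilon(\Lambda).
$$
Letting $f(x)\downarrow\underline f$ completes the proof. $\square$

### 2.1. Stratified sampling

Let $k\ge1$ be an integer. Cut the negative half-line at the points $\Phi^{-1}(i^2/(2k^2))$, $i=1,\dots,k-1$, and cut the positive half-line symmetrically. Products of these $2k$ intervals divide $\mathbb R^d$ into $N=(2k)^d$ cells.

Independently for each cell $j$, draw one point $\tilde\xi^j$ from the normal distribution conditioned on that cell. Give it the weight $w_j$ equal to the probability of the cell. The function $\widetilde{\mathcal Q}(x):=\sum_jw_jv(\mu+\Gamma\tilde\xi^j-Bx)$ has expectation $\mathcal Q(x)$.

**Proposition 2.3.** *For the stratified sample, $\widetilde{\mathcal Q}$ is $\Lambda$-close to $\mathcal Q$ with*
$$
\Lambda=21\,L\,k^{-d-1}=21\cdot2^{d+1}L\,N^{-1-1/d}.\tag{2.9}
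$$

**Proof.** Number the negative intervals $i=0,\dots,k-1$ from the left. The map
$$
\tau(z):=\Phi^{-1}\Big(\frac{i^2+(2i+1)\Phi(z)}{2k^2}\Big)
$$
carries the standard normal law to its conditional law on interval $i$. We claim that $|\tau'|,|\tau''|\le8/(i+1)$.

Let $\chi:=\varphi/\Phi$. For a scalar standard normal $\xi$ we have
$$
z+\chi(z)=\mathbb E[z-\xi\mid\xi<z]>0,\qquad\chi'=-\chi\,(z+\chi),\qquad1+\chi'(z)=\operatorname{Var}[\xi\mid\xi<z].
$$
Hence $-1<\chi'<0$, and $\chi(\tau)\ge\max\{|\tau|,2\varphi(0)\}$ for $\tau\le0$.

If $i=0$, then $\tau\le z$ and $\chi(\tau)\tau'=\chi(z)$, so $0<\tau'\le1$. Differentiating gives $|\chi(\tau)\tau''|=|\chi'(z)-\chi'(\tau)\tau'^2|\le1$, so $|\tau''|\le2$.

If $i\ge1$, then $\Phi(\tau)\ge i^2/(2k^2)$ gives $0<\tau'\le3\varphi(z)/(i\chi(\tau))$. Therefore $\tau'$ and $|z|\tau'$ are at most $3/(2i)$, and $|\tau|\tau'\le3\varphi(0)/i$. The identity $\tau''=-z\tau'+\tau\tau'^2$ now gives $|\tau''|\le4/i$. This proves the claim. The positive intervals are handled by symmetry.

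Interval $i$ has probability at most $(i+1)/k^2\le1/k$. Write $\tilde\xi^j=\tau^j(\xi^j)$, where $\xi^j$ is standard normal and $\tau^j$ applies the appropriate map to each coordinate. By the claim, the first two derivatives of every component of $w_j\tau^j$ are bounded by $8k^{-d-1}$. Consequently
$$
f_j(x,\xi):=w_j\sup_{y\in\operatorname{dom}v^*}\big\{y^{\mathsf T}\big(\mu+\Gamma\tau^j(\xi)-Bx\big)-v^*(y)\big\}
$$
satisfies the assumptions of Proposition 2.1 with $\ell=\kappa=8Lk^{-d-1}$. It remains to note that $8(1+\sqrt{8/\pi})<21$. $\square$

## 3. Multistage programs

We write the dynamic programming equations of (1.1) as
$$
v_t(z):=\inf\big\{c_t^{\mathsf T}x+\mathcal Q_{t+1}(x):A_tx=z,\ x\in X_t\big\},\qquad\mathcal Q_t(x):=\mathbb E\,[v_t(b_t-B_tx)],\tag{3.1}
$$
for $t=T,\dots,2$, with $\mathcal Q_{T+1}\equiv0$. The optimal value is $\vartheta:=\inf_{x\in X_1}\{c_1^{\mathsf T}x+\mathcal Q_2(x)\}$. The *optimality gap* of $x\in X_1$ is $c_1^{\mathsf T}x+\mathcal Q_2(x)-\vartheta$. Complete recourse is assumed in the following form.

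**(A1)** The functions $v_2,\dots,v_T$ are finite everywhere, and $\vartheta$ is finite.

The SAA problem replaces the expectation at each stage by a Monte Carlo or stratified average, with independent samples at different stages. Its value functions and optimal value are denoted by $\tilde v_t$, $\widetilde{\mathcal Q}_t$ and $\tilde\vartheta$.

Let $v_t^0$ be the function obtained from (3.1) when all the $b_s$ are replaced by zero. It is the value function of a linear program, so it is Lipschitz continuous if it is finite. If $v^0_{t+1}$ is finite and $v_{t+1}-v_{t+1}^0$ is bounded, then $\mathcal Q_{t+1}-v^0_{t+1}(-B_{t+1}\,\cdot)$ is bounded. It follows that $v_t^0$ is finite and $v_t-v_t^0$ is bounded. Since $v_T^0=v_T$, this holds for all $t$.

The same induction bounds $\sup|\tilde v_t-v_t^0|$ by a constant times the sum of the sample averages of $\|b_s\|$. Thus $v_t$ and $\tilde v_t$ are Lipschitz continuous, and their conjugates have the same domain $Y_t:=\operatorname{dom}(v_t^0)^*$. This is the polytope of dual feasible multipliers, and it does not depend on the distributions. Put
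$$
L_t:=\max_{y\in Y_t}\|\Gamma_t^{\mathsf T}y\|,
$$
and let $M>0$ be a bound on $\|y\|$ over all the sets $Y_t$.

Both operations in (3.1) preserve closeness.

**Lemma 3.1.** *Let $\widetilde F$ be $\Lambda$-close to $F$. Let $V$ be obtained from $F$ by one of the following operations, and $\widetilde V$ from $\widetilde F$ by the same operation:*

(i) *$V(z)=\inf\{c^{\mathsf T}x+F(x):Ax=z,\ x\in X\}$, where $X$ is a polyhedron and $V$ is finite everywhere;*

(ii) *$V(x)=\sum_{j}w_jF(b^j-Bx)$, where the vectors $b^j$ and the weights $w_j>0$ are deterministic and $\sum_jw_j=1$.*

*Then $\widetilde V$ is $\Lambda$-close to $V$.*

**Proof.** In both cases $\sup|\widetilde V-V|\le\sup|\widetilde F-F|$. We use the standard formulas for conjugates of sums and compositions [14, Theorems 16.3 and 16.4]. Their minima are attained because $F$ and $\widetilde F$ are finite everywhere.

(i) We have
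$$
V^*(y)=\min_p\big\{F^*(p)+\sigma_X(A^{\mathsf T}y-c-p)\big\},
$$
and likewise for $\widetilde V^*$. To each $y\in\operatorname{dom}V^*$ assign a minimizer $p$ in this formula. To each $z$ assign an $\eta$-minimizer $x$ of the problem defining $V(z)$. These choices are deterministic, and they are feasible in the corresponding problems for $\widetilde F$. Hence
$$
e_V(z)\le e_F(x)+\eta,\qquad e_V^\circ(y)\le e_F^\circ(p).
$$
Moreover, $\sigma_X(A^{\mathsf T}y-c-p)\ge(A^{\mathsf T}y-c-p)^{\mathsf T}x$ implies
$$
G_F(x,p)\le G_V(z,y)+\eta
$$
for every pair $z,y$. Property (2.2) for $V$ follows at once. The errors and $S_F$ enter (2.4) with nonnegative coefficients, so (2.4) for $V$ follows on letting $\eta\downarrow0$.

(ii) Here
$$
V^*(p)=\min\Big\{\sum_jw_j\big[F^*(y^j)-(y^j)^{\mathsf T}b^j\big]:-B^{\mathsf T}\sum_jw_jy^j=p\Big\}.
$$
To each $p\in\operatorname{dom}V^*$ assign a minimizer $(y^j)$, and to each $x$ the points $z^j:=b^j-Bx$. Then
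$$
e_V(x)=\sum_jw_je_F(z^j),\qquad e_V^\circ(p)\le\sum_jw_je_F^\circ(y^j),\qquad G_V(x,p)=\sum_jw_jG_F(z^j,y^j).
$$
Averaging gives (2.2). Hölder's inequality, in the form $\log\mathbb E\exp\sum_jw_jZ_j\le\sum_jw_j\log\mathbb E\exp Z_j$, gives (2.4). $\square$

Let $\Lambda_t$ be given by (2.7) or (2.9), according to the type of sample used at stage $t$, with $L_t$ and the sample size $N_t$ in place of $L$ and $N$.

**Theorem 3.1.** *Suppose that (1.2) and* (A1) *hold and that $\operatorname{rank}B_t\le n$ for all $t$. Let $\Lambda>0$ satisfy $\Lambda\ge\sum_{t=2}^T\Lambda_t$, and let $\varepsilon(\Lambda)$ be given by (2.8).*

(i) *We have $0\le\vartheta-\mathbb E\tilde\vartheta\le n\Lambda/2$. In particular, for Monte Carlo samples,*
$$
0\le\vartheta-\mathbb E\tilde\vartheta\le\sqrt{\frac2\pi}\;n\sum_{t=2}^T\frac{L_t}{N_t}.\tag{3.2}
$$

(ii) *Suppose that $B_2X_1$ has diameter at most $D$. With probability at least $1-\alpha$, every $\delta$-optimal first stage solution of the SAA problem has optimality gap at most $2\delta+\varepsilon(\Lambda)$.*

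(iii) *Suppose that $B_{t+1}X_t$ has diameter at most $D$ for all $t<T$. With probability at least $1-(T-1)\alpha$ the following holds. Every policy for the true problem that at each stage chooses a $\delta$-minimizer of $c_t^{\mathsf T}x+\widetilde{\mathcal Q}_{t+1}(x)$ over the current feasible set has expected cost at most $\vartheta+T(2\delta+\varepsilon(\Lambda))$.*

**Proof.** We first show by backward induction that $\widetilde{\mathcal Q}_t$ is $(\Lambda_t+\dots+\Lambda_T)$-close to $\mathcal Q_t$.

Let $\Lambda':=\sum_{s>t}\Lambda_s$. The function $\tilde v_t$ is $\Lambda'$-close to $v_t$. For $t=T$ this holds because $\tilde v_T=v_T$, and for $t<T$ it follows from the induction hypothesis and Lemma 3.1(i). Let $b_t^j$ and $w_j$ be the sample points and weights of stage $t$, and put
$$
\overline{\mathcal Q}_t(x):=\sum_jw_jv_t(b_t^j-B_tx).
$$
By Section 2, $\overline{\mathcal Q}_t$ is $\Lambda_t$-close to $\mathcal Q_t$. The function $\tilde v_t$ is independent of the stage $t$ sample. So by Lemma 3.1(ii), conditionally on that sample, $\widetilde{\mathcal Q}_t$ is $\Lambda'$-close to $\overline{\mathcal Q}_t$.

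The two inequalities (2.2) add. For (2.3), apply the conditional inequality with parameters $(\lambda,\nu)$ and then the unconditional one with parameters $(\lambda,\nu_{\Lambda'})$. Since $(\nu_{\Lambda'})_{\Lambda_t}=\nu_{\Lambda'+\Lambda_t}$ and the logarithmic terms telescope, the induction step is complete.

(i) Jensen's inequality and backward induction give $\mathbb E\widetilde{\mathcal Q}_t\le\mathcal Q_t$, and hence $\mathbb E\tilde\vartheta\le\vartheta$. On the other hand,
$$
\vartheta=-\min_p\big\{\mathcal Q_2^*(p)+\sigma_{X_1}(-c_1-p)\big\},
$$
and the same formula holds for the SAA problem. For a minimizer $p$ of the true problem we obtain $\vartheta-\tilde\vartheta\le\widetilde{\mathcal Q}_2^*(p)-\mathcal Q_2^*(p)$. Now apply (2.2).

(ii) This is Proposition 2.2 applied to $\widetilde{\mathcal Q}_2$.

(iii) Apply Proposition 2.2 to each of $\widetilde{\mathcal Q}_2,\dots,\widetilde{\mathcal Q}_T$ and fix a sample in the intersection of the $T-1$ events. The decisions $x_t$ of the policy satisfy
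$$
c_t^{\mathsf T}x_t+\mathcal Q_{t+1}(x_t)\le v_t(b_t-B_tx_{t-1})+2\delta+\varepsilon(\Lambda),
$$
with $\vartheta$ in place of the term $v_t(\cdot)$ when $t=1$. Given the past, that term has conditional expectation $\mathcal Q_t(x_{t-1})$, which is bounded. Taking expectations and summing over $t$ proves the claim. $\square$

**Remark 2.** Suppose that $L_t\le L$ for all $t$. By (ii), a Monte Carlo sample of size
$$
N=O(1)\,\frac{TL}{\varepsilon}\Big[n\log\Big(2+\frac{MD}\varepsilon\Big)+\log\frac1\alpha\Big]\tag{3.3}
$$
per stage ensures, with probability at least $1-\alpha$, that every $\varepsilon/4$-optimal first stage solution of the SAA problem is $\varepsilon$-optimal for the true problem. This covers the first stage solution of SDDP as soon as the SAA value of its policy is within $\varepsilon/4$ of its lower bound.

**Remark 3.** Normality can be relaxed. Let $b_t=\Psi_t(\xi_t)$, where $\Psi_t$ is twice continuously differentiable with bounded first and second derivatives. Let $L_t$ and $\kappa_t$ bound the norms of the gradient and Hessian of $y^{\mathsf T}\Psi_t$ over $y\in Y_t$. Proposition 2.1 applies as in the proof of Proposition 2.3. Theorem 3.1 then holds for Monte Carlo samples with $\Lambda_t=(\sqrt{8/\pi}\,L_t+\kappa_t)/N_t$. This includes uniform marginals joined by a normal copula.

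## 4. Lower bounds

We now allow far more general discretizations. A *scenario tree of width $N$* is a rooted tree with levels $1,\dots,T$ in which every node at a level $t<T$ has between one and $N$ children. Each child carries a point of $\mathbb R^d$, representing $\xi_{t+1}$, and a positive conditional probability. Different nodes may use different points and probabilities. The *tree problem* is (1.1) with the noise process replaced by the tree, and $\tilde\vartheta$ is its optimal value.

The tree may be random, with an arbitrary distribution. We call it *unbiased* if, for every $t$, the expectation of the distribution it assigns to $\xi_t$ is the standard normal law. The Monte Carlo and stratified trees are unbiased.

**Theorem 4.1.** *Let $T\ge2$, $d,N\ge1$, $L>0$ and $2\le n\le2\min\{N,2^d\}$. Put*
$$
\bar d:=\min\{d,\log_2(16N)\},\qquad\varepsilon_0:=2^{-18}\,\frac{(T-1)\,nL}{\bar d^{\,3/2}\,N^{1+1/d}}.
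$$
*For every random scenario tree of width $N$ there is a problem (1.1)–(1.2) satisfying* (A1)*, with $\operatorname{rank}B_t\le n$, $L_t\le L$, $M\le2TL$ and $\operatorname{diam}(B_2X_1)\le\sqrt n$, such that:*

(i) *every measurable choice of an optimal first stage solution of the tree problem has expected optimality gap at least $\varepsilon_0$;*

(ii) *if the tree is unbiased, then also $\vartheta-\mathbb E\tilde\vartheta\ge\varepsilon_0$.*

The problem we construct offers protection against several rare events. Protection can be bought once for the whole horizon, or stage by stage at twice the price. In the true problem permanent protection pays. Most nodes of a tree, however, have no branch on which a given rare event occurs. A decision maker on the tree knows this one stage ahead, and so buys no permanent protection.

**Proof.** *Boxes.* Choose $m=2^q$ with $8N\le m<16N$. Let $K=2^r$ be the largest power of two with $2K\le n$. Then $K>n/4$, $K<m$ and $r\le\min\{d,q\}\le\bar d$.

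Write $q=q_1+\dots+q_d$, where $q_1\ge\dots\ge q_d$ and each $q_l$ equals $\lfloor q/d\rfloor$ or $\lceil q/d\rceil$. Cut the $l$th axis into $2^{q_l}$ open intervals of equal normal probability. Their products are $m$ disjoint open *boxes*, each of probability $1/m$.

On each of the first $r$ axes, join consecutive intervals in pairs. This groups the boxes into $m/K$ *blocks* of $K$ boxes. Fix a block, to be specified later, and let $a_1,\dots,a_r$ be its interior cut points. Its boxes $E_\theta$ are indexed by the sign patterns $\theta\in\{-1,1\}^r$ of $\xi^{(l)}-a_l$, $l\le r$. Here $\xi^{(l)}$ denotes the $l$th coordinate of $\xi$.

*The cost function.* Regard the block as a product of intervals $(a_l^-,a_l^+)$. Let $\rho_0(\xi)$ be the minimum of the numbers $\xi^{(l)}-a_l^-$ and $a_l^+-\xi^{(l)}$ over all finite endpoints. There is such an endpoint because $K<m$. Define
$$
\rho(\xi):=\min\big\{\rho_0(\xi),|\xi^{(1)}-a_1|,\dots,|\xi^{(r)}-a_r|\big\},
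$$
$$
g_0(\xi):=\sum_{l\le r}|\xi^{(l)}-a_l|-\rho(\xi),\qquad g_\theta(\xi):=\sum_{l\le r}\theta_l(\xi^{(l)}-a_l).
$$
The function $g_0$ is the maximum of $\sum_{l\le r}|\xi^{(l)}-a_l|-\rho_0(\xi)$ and of the $r$ sums $\sum_{l\le r,\ l\ne i}|\xi^{(l)}-a_l|$. Since $\rho_0$ is concave, $g_0$ is convex, piecewise linear and $(1+\sqrt r)$-Lipschitz.

Put $\zeta_\theta:=[g_\theta-g_0]_+$. On $E_\theta$ we have $\zeta_\theta=\rho$, which is the distance to the boundary of $E_\theta$. Outside $E_\theta$ we have $\zeta_\theta=0$. Indeed, either $\rho_0\le0$, and then $g_\theta-g_0\le\rho\le0$, or $\theta_l(\xi^{(l)}-a_l)\le0$ for some $l$, and then $g_\theta-g_0\le\rho-2|\xi^{(l)}-a_l|\le0$.

For $u\in\mathbb R^K$ let
$$
g(u,\xi):=\max\Big\{g_0(\xi),\ \max_\theta\,[g_\theta(\xi)-u_\theta]\Big\}.
$$
This function is convex and piecewise linear. It is $1$-Lipschitz in $u$ and $(1+\sqrt r)$-Lipschitz in $\xi$. At most one $\zeta_\theta(\xi)$ is positive, so
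$$
g(u,\xi)=g_0(\xi)+\sum_\theta[\zeta_\theta(\xi)-u_\theta]_+\qquad\text{for }u\ge0.\tag{4.1}
$$

*The problem.* Let $\gamma:=1/(2m)$. The permanent protection $z\in[0,1]^K$ is chosen at stage 1. The total protection $u_t\in[0,1]^K$ for the next stage is chosen at stage $t=1,\dots,T-1$. The cost is $L/(1+\sqrt r)$ times
$$
\sum_{t=1}^{T-1}\Big\{\sum_\theta\big(\gamma z_\theta+2\gamma[u_{t,\theta}-z_\theta]_+\big)+g(u_t,\xi_{t+1})\Big\}.\tag{4.2}
$$

To obtain the form (1.1), give each stage $t\ge2$ free variables that the linking equations set equal to the previous copy of $z$, to $u_{t-1}$, and to $\xi_t$. Put the bounds on $u_t$ and the epigraph inequalities of the piecewise linear terms into $X_t$, and the bounds on $z$ into $X_1$. Charge the terms $\gamma z_\theta$ at stage 1.

Then (A1) holds, $\operatorname{rank}B_t=2K\le n$ and $\operatorname{diam}(B_2X_1)\le\sqrt n$. Before scaling, $v_t$ has Lipschitz constants at most $2\gamma T\sqrt K\le T$, $1$ and $1+\sqrt r$ in the three groups of linking equations. After scaling, $L_t\le L$ and we may take $M=(T+2)L\le2TL$. We omit the scale factor until the last step.

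*The true solution.* Since $u_t$ is independent of $\xi_{t+1}$, formula (4.1) shows that the least expected cost for a given $z$ is
$$
(T-1)\Big\{\mathbb Eg_0+\sum_\theta\psi_\theta(z_\theta)\Big\},\qquad\psi_\theta(a):=\min_{0\le u\le1}\big\{\gamma a+2\gamma[u-a]_++\mathbb E[\zeta_\theta-u]_+\big\}.
$$
It is attained by decisions $u_t$ that are constant. Because $\Pr(\zeta_\theta>0)=2\gamma$, we have $\psi_\theta(0)=\mathbb E\zeta_\theta$.

Let $\eta:=1/(8\bar d\,m^{1/d})$. Conditionally on $\xi\in E_\theta$, coordinate $l$ is within $\eta$ of an endpoint of its interval with probability at most $2\eta\varphi(0)2^{q_l}\le2\eta m^{1/d}$. At most $\bar d$ axes have been cut, so $\Pr(\zeta_\theta\ge\eta)\ge3/(4m)$. Taking $u=a=\eta$ gives
$$
\psi_\theta(0)-\min_{[0,1]}\psi_\theta\ \ge\ \frac{3\eta}{4m}-\gamma\eta=\frac\eta{4m}=:\Delta.\tag{4.3}
$$
The function $\psi_\theta$ is $\gamma$-Lipschitz, so every true optimal solution $z^*$ satisfies $\gamma z_\theta^*\ge\Delta$.

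*Choice of the block.* For a realization of the tree and a box $E$, let $s(E)$ be the sum of the unconditional probabilities of the nodes having a child whose point lies in $E$. The probabilities at each level sum to one, and every node has at most $N$ children. Hence $\sum_Es(E)\le(T-1)N$.

Call $E$ *neglected* if $s(E)\le(T-1)/4$. At most $4N\le m/2$ boxes are not neglected. This notion does not involve the problem, and the blocks have equal size. We can therefore choose a deterministic block in which the expected number of neglected boxes is at least $K/2$.

*The tree solution.* Take any policy on the tree and a neglected box $E_\theta$. Replace $z_\theta$ by zero. Also replace $u_{t,\theta}$ by zero at every node with no child in $E_\theta$, and keep all other decisions.

By (4.1) the terms $g(u_t,\xi_{t+1})$ do not change. The term $2\gamma[u_{t,\theta}-z_\theta]_+$ increases by at most $2\gamma z_\theta$ at nodes with a child in $E_\theta$, and does not increase elsewhere. The expected cost on the tree thus decreases by at least
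$$
(T-1)\gamma z_\theta-2\gamma z_\theta\,s(E_\theta)\ \ge\ \tfrac12(T-1)\gamma z_\theta.\tag{4.4}
$$

It follows that every optimal solution of the tree problem has $z_\theta=0$ for all neglected boxes $E_\theta$. By (4.3), its expected optimality gap is at least $(T-1)K\Delta/2$.

Suppose now that the tree is unbiased. The constant policy that is optimal for the true problem is feasible on the tree, and its tree cost has expectation $\vartheta$. Apply the above modification to this policy for each neglected box of the block in turn. By (4.4) and $\gamma z_\theta^*\ge\Delta$, we obtain $\vartheta-\mathbb E\tilde\vartheta\ge(T-1)K\Delta/4$.

Finally, restore the scale factor. Using $1+\sqrt r\le2\bar d^{1/2}$, $K>n/4$ and $m^{1+1/d}\le256N^{1+1/d}$, both quantities are at least
$$
\frac{L}{1+\sqrt r}\cdot\frac{(T-1)K}{128\,\bar d\,m^{1+1/d}}\ \ge\ \varepsilon_0.\qquad\square
$$

Let us compare the two theorems. If $d\ge\log_2N$, then $N^{-1/d}\ge1/2$. For $2\le n\le2N$, the lower bound is then of order at least $TnL/(N\log^{3/2}(2N))$. So the Monte Carlo bounds in Theorem 3.1(i)–(ii) are optimal jointly in $T$, $n$, $L$ and $N$, up to logarithmic factors.

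If $d$ is fixed, $2\le n\le2^{d+1}$ and $N=(2k)^d$, the stratified sample matches the lower bound. The match is up to a constant depending on $d$ for the bias, and up to a further logarithm for solutions. In both regimes, trees without stagewise independence offer no better rate.

**Remark 4.** Plain Monte Carlo sampling does not benefit from small $d$, and the constant in (3.2) is exact. Let $n=d=1$ and take the cost $\sum_{t=2}^TL_t|\xi_t-x_{t-1}|$ with unconstrained scalar decisions $x_{t-1}$. Then $\vartheta=\sqrt{2/\pi}\sum_tL_t$. Choosing $x_{t-1}$ equal to the sample mean of stage $t$ gives
$$
\vartheta-\mathbb E\tilde\vartheta\ \ge\ \sqrt{2/\pi}\,\sum_{t=2}^TL_t\Big(1-\sqrt{1-1/N_t}\Big).
$$
This is at least half of the bound (3.2) for all sample sizes, and equals that bound when all $N_t=1$.

**Remark 5.** Theorem 3.1 extends neither to random costs nor to arbitrary distributions of the right hand side. With one normal cost coefficient, the problem $\min_{|x|\le1}\mathbb E[\xi x]$ has SAA bias $\sqrt{2/(\pi N)}$. Next let the right hand side $b$ equal $\pm1$ with equal probabilities. Then $|b-x|=1-bx$ for $|x|\le1$. The bias for $\min_{|x|\le1}\mathbb E|b-x|$ is the expected absolute value of the sample mean of $b$, which is again of order $N^{-1/2}$.

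## 5. Discussion

For the model (1.2), the quality of an SAA solution is much better than the accuracy of the sample averages would suggest. The reason is that the recourse function is convex jointly in the state and the noise. After smoothing by the normal distribution, its curvature in the noise is bounded. Its mixed derivatives, which carry the sampling error into the decisions, are then controlled by its curvature in the state. In the proof of Proposition 2.1 this is the inequality $R\preceq\beta I$, and it takes the place of a growth condition.

The Monte Carlo optimal value itself still fluctuates, in general, on the scale $N^{-1/2}$. That fluctuation can be reduced by averaging over independent SAA problems, as in the statistical lower bounds of [8,9]. The bias cannot be reduced in this way, and (3.2) bounds it before any sampling is done.

The two-stage mean-CVaR problem of [17, (4.9)–(4.11)], with only the right hand side random and normal, is again of the form (2.1). Our upper bounds apply to it with $n+1$ in place of $n$ and with $L$ multiplied by $1-\lambda+\lambda/\alpha$, where $\lambda$ and $\alpha$ are the risk parameters of that paper. The nested multistage risk averse problem is not covered.

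Theorem 4.1 fixes the distribution of the tree before the problem is chosen, so it does not restrict scenarios tailored to the coefficients of a particular problem. Theorem 3.1(iii) concerns decisions that are nearly optimal for the exact SAA cost-to-go functions. The number of SDDP iterations needed to approximate these functions is a separate matter (see [7]). We do not know whether the additional factor $T$ in that statement is necessary, and the exact powers of the logarithms in the first stage bounds remain open.
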